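# A Level-Crossing Proof of the Equivalence between Representations of the Beta Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

The beta process can be built from a Poisson process, from rounds of stick-breaking, or from its atom weights in decreasing order. The equivalence of these constructions is the basis of the truncated inverse-Lévy measure representation (TILe-Rep) of Zhang et al. (2025). We give a short proof of this equivalence for every concentration parameter $\alpha>0$ and every finite, non-zero, continuous base measure. The proof places the weight distributions of all the rounds on one decreasing sequence, and obtains the Lévy measure from the fact that this sequence crosses each level at most once. It uses no transform, finite approximation or size-biased sampling theorem, and it evaluates no integral. We also recover the posterior approximation bound of the TILe-Rep for the Bernoulli likelihood process, in a stronger geometric form, from one elementary inequality.

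## 1 INTRODUCTION

The beta process is a standard prior for models with an unbounded number of latent features. It originates in the work of Hjort (1990) on survival analysis, and Thibaux and Jordan (2007) connected it to the Indian buffet process. Teh et al. (2007) found a stick-breaking construction with decreasing weights for the concentration parameter $\alpha=1$. Paisley et al. (2010) found another construction, valid for every $\alpha$, and asked how the two are related. Paisley et al. (2012) and Broderick et al. (2012) identified the Poisson process behind the second construction. Campbell et al. (2019) placed both in a general theory of sequential representations.

Zhang et al. (2025) studied the ranked weights for general $\alpha$. Their article has no numbered theorems. We take its main theorem to be the result that links the two stick-breaking constructions: the construction of Paisley et al. (2010), the Poisson construction and the inverse-Lévy measure construction have the same law, and the joint density of the ranked weights reduces to that of Teh et al. (2007) when $\alpha=1$.

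The substance of this theorem is that the weight densities of the stick-breaking rounds add up to the Lévy density. Paisley et al. (2012) write each density as an integral and sum an exponential series under the integral sign. Broderick et al. (2012) deduce the identity from the size-biased sampling property of the stick-breaking weights. Zhang et al. (2025) expand two Laplace transforms in power series and match them through a perturbation of the Lévy measure.

In this paper, we show that the individual densities need not be calculated. From the second round onwards, the density at $w$ is $\alpha/w$ times the probability that a certain decreasing sequence crosses the level $w$ at the corresponding step. These events are disjoint, and their union is simply the event that the sequence starts above $w$. This gives the Lévy density at once.

Section 2 sets out the three representations. Section 3 states and proves their equivalence, and compares the proof with earlier ones. Section 4 states the truncation results, whose derivations are in Appendix A. Section 5 concludes.

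## 2 BETA PROCESS AND ITS REPRESENTATIONS

Throughout, $\alpha\in(0,\infty)$, and $G_0$ is a continuous measure on $(\mathcal S,\mathcal B)$ with total mass $\gamma\in(0,\infty)$. The Lévy measure is

$$\rho(dw)=\alpha w^{-1}(1-w)^{\alpha-1}\,dw,\qquad 0<w<1. \tag{1}$$

Let $(\tilde J_k,\psi_k)_{k\ge1}$ be the points of a Poisson process with mean measure $\rho\otimes G_0$. The beta process $H\sim\mathrm{BP}(\alpha,G_0)$ has the *Poisson representation*

$$H=\sum_{k=1}^\infty \tilde J_k\,\delta_{\psi_k}. \tag{2}$$

The *stick-breaking representation* of Paisley et al. (2010) is

$$H=\sum_{i=1}^\infty\sum_{j=1}^{N_i}W_{ij}\,\delta_{\psi_{ij}},\qquad W_{ij}=V_{ij}^{(i)}\prod_{l=1}^{i-1}\bigl(1-V_{ij}^{(l)}\bigr), \tag{3}$$

where $N_i\sim\mathrm{Pois}(\gamma)$, $V_{ij}^{(l)}\sim\mathrm{Beta}(1,\alpha)$ and $\psi_{ij}\sim G_0/\gamma$ are all independent. The atoms with first index $i$ make up round $i$.

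Next, put $T(x):=\gamma\rho((x,1))$. This is a smooth decreasing bijection from $(0,1)$ to $(0,\infty)$. Let $\Gamma_1<\Gamma_2<\cdots$ be the partial sums of i.i.d. $\mathrm{Exp}(1)$ variables, and independently let $\psi_k$ be i.i.d. with law $G_0/\gamma$. The *inverse-Lévy measure representation* (Ferguson and Klass, 1972) is

$$H=\sum_{k=1}^\infty J_k\,\delta_{\psi_k},\qquad J_k:=T^{-1}(\Gamma_k). \tag{4}$$

The sum $H_K$ of its first $K$ terms is the TILe-Rep.

We use the following textbook facts about Poisson processes with $\sigma$-finite mean measures (Kingman, 1993; Last and Penrose, 2017). None of them concerns the beta process.

* **(P1)** The mean measure determines the law. An independent $\mathrm{Pois}(\gamma)$ number of i.i.d. points with law $Q$ form a Poisson process with mean measure $\gamma Q$. A countable superposition of independent Poisson processes is Poisson, and the mean measures add.
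* **(P2)** The points $\Gamma_k$ form a unit-rate Poisson process on $(0,\infty)$. Applying a homeomorphism to a Poisson process gives a Poisson process with the image mean measure. Attaching independent marks with law $Q$ to a Poisson process with mean measure $\mu$ gives one with mean measure $\mu\otimes Q$.

## 3 EQUIVALENCE OF THE REPRESENTATIONS

**Theorem 1.** *Let $\alpha>0$, and let $G_0$ be continuous with total mass $\gamma\in(0,\infty)$.*

*(i) In both (3) and (4), the pairs of weights and locations form a Poisson process with mean measure $\rho\otimes G_0$. Hence the random measures (2), (3) and (4) have the same law.*

*(ii) Let $R_k:=J_{k+1}/J_k$. For every $K\ge1$, the density of $(J_1,R_1,\dots,R_{K-1})$ at $(v_1,\dots,v_K)\in(0,1)^K$ is*

$$(\gamma\alpha)^K\,e^{-T(x_K)}\,x_K^{-1}\prod_{k=1}^K(1-x_k)^{\alpha-1},\qquad x_k:=v_1\cdots v_k. \tag{5}$$

*(iii) If $\alpha=1$, then $J_1,R_1,R_2,\dots$ are i.i.d. $\mathrm{Beta}(\gamma,1)$. In this case (4) is the construction of Teh et al. (2007), which is therefore equivalent to (3).*

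### 3.1 Proof of Theorem 1

**The stick-breaking representation.** Take independent variables $V\sim\mathrm{Beta}(1,\alpha)$ and $Y_1,Y_2,\ldots\sim\mathrm{Beta}(\alpha,1)$, so that $\mathbb P(V>w)=(1-w)^\alpha$ and $\mathbb P(Y_i\le y)=y^\alpha$. Define

$$W_1:=V,\qquad W_{i+1}:=W_iY_i .$$

Then $W_i$ has the law of a weight in round $i$, being the same product with its last factor written first. The sequence is decreasing. Its limit is almost surely $0$, because $\mathbb EW_i\le(\mathbb EY_1)^{i-1}\to0$.

Given $W_i=s$, the variable $W_{i+1}$ has distribution function $(w/s)^\alpha$ on $(0,s)$. Its conditional density is therefore $\alpha/w$ times its conditional distribution function when $w<s$, and zero otherwise. Averaging over $s$ shows that $W_{i+1}$ has the density

$$f_{i+1}(w)=\frac{\alpha}{w}\,\mathbb P(W_{i+1}\le w<W_i),\qquad 0<w<1. \tag{6}$$

A sequence decreasing to $0$ crosses the level $w$ exactly once if it starts above $w$, and never otherwise. So the probabilities in (6) add up to $\mathbb P(V>w)$. Including the density $f_1$ of $V$, we obtain

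$$\sum_{i=1}^\infty f_i(w)=\alpha(1-w)^{\alpha-1}+\frac{\alpha}{w}(1-w)^{\alpha}=\frac{\alpha}{w}(1-w)^{\alpha-1}. \tag{7}$$

By (P1), the rounds of (3) are independent Poisson processes with mean measures $f_i(w)\,dw\,G_0(d\psi)$. By (7), their superposition is Poisson with mean measure $\rho\otimes G_0$.

**The ranked weights.** What remains is the usual inverse-Lévy measure argument. The map $T^{-1}$ sends Lebesgue measure to $\gamma\rho$, since $T^{-1}(t)>x$ exactly when $t<T(x)$. By (P2), the pairs $(J_k,\psi_k)$ form a Poisson process with mean measure $\gamma\rho\otimes(G_0/\gamma)=\rho\otimes G_0$. This proves (i).

The vector $(\Gamma_1,\dots,\Gamma_K)$ has density $e^{-t_K}$ on $0<t_1<\dots<t_K$. The substitution $t_k=T(x_k)$ has absolute Jacobian $\prod_{k=1}^K\gamma\alpha x_k^{-1}(1-x_k)^{\alpha-1}$. The triangular substitution $x_k=v_1\cdots v_k$ has Jacobian $x_1\cdots x_{K-1}$. Multiplying the three factors gives (5).

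If $\alpha=1$, then $T(x)=-\gamma\log x$, and (5) becomes $\prod_{k=1}^K\gamma v_k^{\gamma-1}$. This proves (iii). $\square$

### 3.2 Relation to Earlier Proofs

The identity (7) is classical: it is the frequency spectrum of the Poisson–Dirichlet distribution (Kingman, 1993, Chapter 9). The reduction of (3) to this identity by superposition is due to Paisley et al. (2012) and Broderick et al. (2012). Our simplification lies in the proof of (7). The table lists what each argument needs in order to identify the law of (3), apart from general Poisson facts.

| Proof | Ingredients |
|---|---|
| Paisley et al. (2010) | A finite approximation, a stick-breaking expansion of each beta variable, and a limit of random arrays |
| Paisley et al. (2012); second proof of Paisley and Jordan (2016) | The gamma law of a sum of exponentials, a change of variables, an integral formula for each $f_i$, an exponential series, and a final integration |
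| Broderick et al. (2012) | The theorem that a size-biased pick from the Dirichlet process stick-breaking weights is $\mathrm{Beta}(1,\alpha)$ |
| Zhang et al. (2025) | Beta moments, power series of Laplace transforms, a geometric series, and an $\epsilon$-perturbation with a limit |
| Section 3.1 | The derivative of $w^\alpha$, and the disjointness of the crossing events |

The argument of Broderick et al. (2012) is short and also covers the three-parameter beta process. However, a size-biased pick has density $w\sum_if_i(w)$, so the theorem it quotes is equivalent to (7). The argument of Zhang et al. (2025) can be shortened to a comparison of moments. That version still needs the beta moments, a geometric series and the uniqueness theorem for the Hausdorff moment problem.

The closest earlier idea is that $Y_1,Y_1Y_2,\dots$ are the points of a Poisson process with intensity $\alpha/w$ on $(0,1)$; see Arratia (1998) for an account and its history. Multiplying such points by independent factors gives the series of Bondesson (1982). Roychowdhury and Kulis (2015) use products of this form for the gamma process, and the rounds $i\ge2$ of (3) are an instance of the decoupled Bondesson representation of Campbell et al. (2019, Theorem 3.3). The products $VY_1\cdots Y_m$ also appear in Zhang et al. (2025), who use only their marginal laws.

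On the logarithmic scale, (6) expresses the constant hazard rate of the exponential distribution, and summing over the step at which a level is crossed is a familiar device of renewal theory. Applying this device to the single sequence $(W_i)$ removes the need to know either the law of $Y_1\cdots Y_m$ or the Poisson property of these products. We have not seen the equivalence proved in this way before.

## 4 TRUNCATION ERROR

The error bounds of Zhang et al. (2025) also have a short derivation. Let $\tau_K:=\sum_{k>K}J_k$ be the mass that the TILe-Rep discards.

Given the weights and locations in (4), draw independent $z_{nk}\sim\mathrm{Ber}(J_k)$ for $n\le N$ and $k\ge1$. Put $Z_n:=\sum_kz_{nk}\delta_{\psi_k}$, and draw the observations $X_n\sim f(\cdot\mid Z_n)$ independently from any likelihood $f$. Let $p_{N,\infty}$ be the marginal density of $(X_1,\dots,X_N)$, and let $p_{N,K}$ be the same density when only the atoms $k\le K$ are kept. Write

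$$F(x):=1-(1-x)^\alpha,\qquad a:=\max(\alpha,1),\qquad c_K:=\frac{(K-1)^{K-1}e^{-(K-1)}}{(K-1)!},$$

with $c_1=1$, and let $\zeta(2,\alpha):=\sum_{n\ge0}(n+\alpha)^{-2}$.

**Theorem 2.** *For all $\alpha,\gamma>0$ and $K,N\ge1$, we have $\mathbb E(\tau_K\mid J_K)=\gamma F(J_K)$ and*

$$\mathbb E\tau_K\le\gamma\Bigl(\frac{\gamma a}{1+\gamma a}\Bigr)^K\le\gamma^2\alpha^2\zeta(2,\alpha)\,c_K. \tag{8}$$

*Moreover, in the Bernoulli model above,*

$$\tfrac12\|p_{N,\infty}-p_{N,K}\|_1\le1-\exp(-N\,\mathbb E\tau_K). \tag{9}$$

Inserting the last expression of (8) into (9) gives the explicit bound of Zhang et al. (2025), which is of order $K^{-1/2}$. Their derivation uses a general truncation theorem and a hypergeometric integral. The geometric bound in the middle of (8) comes from the inequality $F(w)\le aw$; see Appendices A.1 and A.2.

For $\alpha\ge1$, this geometric rate already follows from the Bondesson representation studied by Campbell et al. (2019), since no $K$ atoms carry more mass than the $K$ largest. Our argument treats all $\alpha>0$ together and needs no second representation.

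Zhang et al. (2025) also decompose $\tau_K/J_K$, given $J_K$, into a truncated Dickman or gamma variable and an independent compound Poisson variable. Their argument is already elementary, and we claim no simplification of it. Appendix A.3 records it for completeness.

## 5 DISCUSSION

In (3), each atom has its own stick, so the mean measure depends only on the marginal law of the weights in each round. We are free to couple these laws in any convenient way. The usual coupling takes successive pieces of one stick, and those pieces are not monotone. Writing the $\mathrm{Beta}(1,\alpha)$ factor first gives a decreasing sequence of the type used by Teh et al. (2007), for which the sum of the densities can be read off directly.

We have not revisited the convolution series for the density of $\tau_K$ or the inference algorithms of Zhang et al. (2025). Those algorithms start from the density (5) and apply unchanged.

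## A REMAINING PROOFS

The points $\Gamma_{K+m}-\Gamma_K$, $m\ge1$, form a unit-rate Poisson process independent of $\Gamma_K$. Hence, by (P2), given $J_K$ the weights $(J_k)_{k>K}$ form a Poisson process with mean measure $\gamma\rho$ restricted to $(0,J_K)$.

We also use the two standard Campbell formulae (Kingman, 1993). For a Poisson process with mean measure $\mu$ and a measurable function $0\le g\le1$,

$$\mathbb E\sum_xg(x)=\int g\,d\mu,\qquad \mathbb E\prod_x\bigl(1-g(x)\bigr)=\exp\Bigl(-\int g\,d\mu\Bigr),$$

where $x$ runs over the points of the process.

### A.1 Expected Truncation Error

Since $w\,\rho(dw)=dF(w)$, the first Campbell formula gives $\mathbb E(\tau_K\mid J_K)=\gamma F(J_K)$.

We have $F(w)\le aw$ on $(0,1)$. For $\alpha\ge1$ this is Bernoulli's inequality, and for $\alpha\le1$ it follows from $(1-w)^\alpha\ge1-w$. Therefore

$$\Gamma_K=T(J_K)=\gamma\int_{J_K}^1\frac{dF(w)}{w}\le\gamma a\int_{J_K}^1\frac{dF(w)}{F(w)}=-\gamma a\log F(J_K).$$

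As $\Gamma_K$ is a sum of $K$ independent $\mathrm{Exp}(1)$ variables,

$$\mathbb E\tau_K=\gamma\,\mathbb EF(J_K)\le\gamma\,\mathbb Ee^{-\Gamma_K/(\gamma a)}=\gamma\Bigl(\frac{\gamma a}{1+\gamma a}\Bigr)^K .$$

The density of $\Gamma_K$ is at most $c_K$, so $\mathbb Ee^{-\Gamma_K/(\gamma a)}\le\gamma a\,c_K$. Finally, the sum $\alpha^2\zeta(2,\alpha)$ is at least its first term, which is $1$, and at least $\int_0^\infty\alpha^2(t+\alpha)^{-2}dt=\alpha$. Thus $a\le\alpha^2\zeta(2,\alpha)$, which completes the proof of (8).

### A.2 Posterior Approximation Error

We follow the standard approach of bounding the probability that a discarded atom is used (Ishwaran and James, 2001; Doshi-Velez et al., 2009; Campbell et al., 2019). Build both models from the same variables $z_{nk}$, and let $A$ be the event that $z_{nk}=0$ for all $n\le N$ and $k>K$. On $A$ the models have the same $Z_1,\dots,Z_N$, so their observations can be taken equal. Hence

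$$\tfrac12\|p_{N,\infty}-p_{N,K}\|_1\le1-\mathbb P(A).$$

The second Campbell formula and the inequality $1-(1-w)^N\le Nw$ give

$$\mathbb P(A\mid J_K)=\exp\Bigl(-\gamma\int_0^{J_K}\bigl(1-(1-w)^N\bigr)\rho(dw)\Bigr)\ge e^{-N\gamma F(J_K)}.$$

By Jensen's inequality, $\mathbb P(A)\ge\exp(-N\,\mathbb E\tau_K)$. This proves (9) and completes the proof of Theorem 2. $\square$

### A.3 Decomposition of the Truncation Error

This is the splitting argument of Zhang et al. (2025). Given $J_K=x$, the variable $\tau_K/x$ is the sum of the points of a Poisson process on $(0,1)$ with intensity $\gamma\alpha w^{-1}(1-xw)^{\alpha-1}$.

Suppose that $\lambda\ge0$ and $b\in(0,1]$ satisfy $(1-xw)^{\alpha-1}\ge e^{-\lambda w}$ on $(0,b)$. The intensity is then the sum of the non-negative functions

$$\frac{\gamma\alpha}{w}\,e^{-\lambda w}\,\mathbb 1_{\{w<b\}}\qquad\text{and}\qquad\frac{\gamma\alpha}{w}\Bigl((1-xw)^{\alpha-1}-e^{-\lambda w}\,\mathbb 1_{\{w<b\}}\Bigr). \tag{10}$$

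The second function is bounded on $(0,1)$, because $x<1$ and the bracket is $O(w)$ as $w\to0$. By superposition, $\tau_K/x$ is distributed as the sum of two independent variables with the Lévy densities (10), and the second is compound Poisson.

For $\alpha\le1$, take $\lambda=0$ and $b=1$. The first variable is then the truncated Dickman variable, and the second vanishes if $\alpha=1$.

For $\alpha>1$, the strictly concave function $1-xw-e^{-Kw}$ vanishes at $0$, has slope $K-x>0$ there, and tends to $-\infty$. It therefore has a unique positive root $w^*$ and is positive on $(0,w^*)$. Take $\lambda=K(\alpha-1)$ and $b=\min(w^*,1)$. The first variable is then the truncated gamma variable. The jumps of the second variable below and above $b$ give the two compound Poisson sums of Zhang et al. (2025). Their formulae should be read with $\min(w^*,1)$ in place of $w^*$, since $w^*>1$ whenever $x<1-e^{-K}$.
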